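# LIMITS ON THE SPEED OF FORTIFIED DESCENT WITH AUTOMATIC STEP SIZES

Claude

*Autonomous unpublished manuscript*

Consider the monotropic programming problem

$$\text{(P)}\qquad \text{minimize}\quad F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{over }x\in\mathcal C,$$

where $\mathcal C$ is a subspace of $R^n$ and each $f_j$ is a closed proper convex function on $R$, finite on an interval $C_j$. We assume throughout that inf(P) is finite, and call $\Delta(x)=F(x)-\inf(\mathrm P)$ the *gap* at a feasible point $x$. The orthogonal complement of $\mathcal C$ is denoted by $\mathcal D$. A nonzero vector of $\mathcal C$ with minimal support is *elementary*. Logarithms are natural.

Rockafellar [1] showed that fortified descent for (P) can be carried out with a step size read off from the individual terms, so that no line search is needed. We ask how few steps this method can take when its tolerances and directions are chosen as well as possible.

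To recall the method, define for feasible $x$ and $\varepsilon>0$

$$\lambda_j^+(x_j,\varepsilon)=\inf_{s>0}\frac{f_j(x_j+s)-f_j(x_j)+\varepsilon}{s},\qquad \lambda_j^-(x_j,\varepsilon)=\sup_{s<0}\frac{f_j(x_j+s)-f_j(x_j)+\varepsilon}{s}.\tag{1}$$

(The sign of $\varepsilon$ is the one dictated by formula (2) of [1].) Let $s_j^+$ and $s_j^-$ be any points where these extrema are attained, the values $\pm\infty$ being allowed when the extremum is approached there. Put

$$\Lambda(x,z,\varepsilon)=\sum_{z_j>0}\lambda_j^+(x_j,\varepsilon)z_j+\sum_{z_j<0}\lambda_j^-(x_j,\varepsilon)z_j,$$

$$\bar t=\min\Big\{\min_{z_j>0}s_j^+/z_j,\ \min_{z_j<0}s_j^-/z_j\Big\}.\tag{2}$$

**THEOREM 1** ([1], [2, Theorem 22.6], [3])

*For feasible $x$ and $\varepsilon>0$, exactly one of the following holds:*

$$\exists v\in\mathcal D\ \text{ with }\ \lambda_j^-(x_j,\varepsilon)\le v_j\le\lambda_j^+(x_j,\varepsilon)\ \text{ for all }j,\tag{3}$$

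$$\exists\text{ elementary }z\in\mathcal C\ \text{ with }\ \Lambda(x,z,\varepsilon)<0.\tag{4}$$

*In case (3), $\Delta(x)\le n\varepsilon$. In case (4), $\Delta(x)>\varepsilon$, and $F(x+\bar tz)<F(x)-\varepsilon$ if $\bar t<\infty$.*

A vector $v$ as in (3) will be called a *certificate*. A *step* is a passage from $x$ to $x+\bar tz$ as in (4), and a *run* is any sequence of steps. As in [1], one tolerance $\varepsilon$ serves all $n$ terms, but we allow it to be chosen afresh at every step.

Halving $\varepsilon$ whenever (3) occurs reduces the gap to a fraction $\eta\le1/2$ of its initial value in $O(n\log(1/\eta))$ steps. This follows at once from Theorem 1. Let $K(n,d,\eta)$ be the number of steps that the *best* run needs for this reduction, in the worst case over all starting points and all problems with $\dim\mathcal C\le d$. We shall prove that, for an absolute constant $A$ and all $n\ge2$, $1\le d\le n$, $0<\eta\le1/2$,

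$$A^{-1}\Big[n+\sqrt{nd}\,\log\frac1\eta\Big]\ \le\ K(n,d,\eta)\ \le\ A\Big[n+\sqrt{nd\log 2d}\,\log\frac1\eta\Big].\tag{5}$$

The upper bound is achieved by an explicit rule, which takes $\varepsilon$ almost as large as (4) permits. Such care is necessary: tolerances restricted to successive halvings can need order $n\log(1/\eta)$ steps even when $d=1$.

For bounded $d$, (5) gives the exact order. For linear or quadratic costs on intervals, the rule needs at most $14\sqrt{nd}\,(1+\log(n/\eta))$ steps. In that class this is optimal up to a constant for every $d$, once $\eta\le1/n$. We have not determined whether the factor $\sqrt{\log 2d}$ is needed for general costs.

In linear programming the rule turns out to be the minimum ratio canceling method of Wallacher [4] and McCormick and Shioura [5]. The standard guarantee for that method is a factor $1-1/n$ per step; see [6, Lemma 8] for a recent statement. Our result replaces $n$ by $\sqrt{nd}$ in the rate over a long run. We know of no earlier bound of this kind, for that method or for fortified descent.

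The idea of following a monotone optimality parameter comes from minimum mean canceling [7], [8]. Deza and Pokutta [9] give lower bounds for a different ratio rule, with unit weights, on 0/1 sets. Other rules for choosing elementary directions are discussed in [10]. Our bounds count steps rather than arithmetic operations, and the lower bounds concern the step size (2) only.

## Lower Bounds

The first example holds back every run, however its tolerances and directions are chosen.

**THEOREM 2**

*For $1\le d\le n/2$ there is a problem (P) with $\dim\mathcal C=d$ and strictly convex quadratic costs, and a nonoptimal feasible $x^0$, such that every run from $x^0$ satisfies*

$$\Delta(x^k)\ge\Delta(x^0)\exp\big(-7k/\sqrt{nd}\big)\quad\text{for all }k.$$

Proof:

Take $d$ disjoint blocks of $m=\lfloor n/d\rfloor$ indices. Let $\mathcal C$ consist of the vectors that are constant on each block and zero elsewhere. Its elementary vectors are the nonzero multiples of the block indicators. Set $f_j(y)=q_jy^2/2$, where $q_j=(1+\sqrt m)^2$ for one index in each block and $q_j=1$ otherwise. Start with the value 1 on every block.

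Here $\lambda_j^\pm=q_jx_j\pm\sqrt{2\varepsilon q_j}$ and $s_j^\pm=\pm\sqrt{2\varepsilon/q_j}$. Over one block,

$$\sum\sqrt{q_j}=m+\sqrt m,\qquad \sum q_j=2(m+\sqrt m).$$

A step on a block with value $t>0$ must therefore decrease $t$, and must have $\sqrt{2\varepsilon}<2t$. By (2) the decrease is $\sqrt{2\varepsilon}/(1+\sqrt m)$. The new value thus exceeds $\rho t$, where $\rho=(\sqrt m-1)/(\sqrt m+1)$.

If $k_i$ of the first $k$ steps act on block $i$, then by convexity

$$\Delta(x^k)/\Delta(x^0)\ge d^{-1}\sum_i\rho^{2k_i}\ge\rho^{2k/d}.$$

It remains to note that $\log(1/\rho)\le 2.5/\sqrt m$ for $m\ge2$, and that $m\ge 2n/(3d)$. ∎

Exact line search would solve this problem in $d$ steps. The next examples supply the term $n$ in (5), and show what is lost by choosing tolerances coarsely. Define the *critical tolerance*

$$\varepsilon^*(x)=\sup\{\varepsilon>0\mid (4)\text{ holds}\},$$

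with the value 0 if $x$ is optimal. Theorem 1 gives

$$\Delta(x)/n\le\varepsilon^*(x)\le\Delta(x).\tag{6}$$

As a function of $\varepsilon>0$, $\Lambda(x,z,\varepsilon)$ is either identically $+\infty$, or finite, nondecreasing and concave, hence continuous. Consequently (4) holds exactly when $\varepsilon<\varepsilon^*(x)$.

**THEOREM 3**

*Let $n\ge2$, $\bar\varepsilon>0$ and $0<\kappa<1$. For each assertion below there is a problem with $\dim\mathcal C=1$ and piecewise linear costs, and a starting point, for which it holds. In (b) and (c) the costs have infinitely many pieces, and $\eta\in(0,1)$ is arbitrary.*

*(a) Every run needs at least $n/2$ steps to halve the gap.*

*(b) Every run with tolerances in $\{2^i\bar\varepsilon\mid i\text{ an integer}\}$ needs at least $n\lfloor\log(1/\eta)/\log4\rfloor$ steps to reduce the gap to the fraction $\eta$.*

*(c) Every run that always takes $\varepsilon\le(1-\kappa)\varepsilon^*(x)$ needs at least $n\lfloor\log(1/\eta)/\log(2/\kappa)\rfloor$ steps for that reduction.*

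Proof:

Let $\mathcal C$ be the line of vectors $(t,\dots,t)$, and identify its points with $t$. Given $R>1$ and summable weights $w_1,w_2,\ldots\ge0$, put $t_k=R^k$ and

$$f_j(t)=\sum_{k\ge1,\ k\equiv j\ (\mathrm{mod}\ n)}w_k\,\frac{\max\{t_k-t,0\}}{t_k-t_{k-1}}.$$

Start at $t_0$. Each $f_j$ is nonincreasing with limit 0, so $\inf(\mathrm P)=0$ and every step increases $t$.

Suppose the current point is $t_{k-1}$ and $w_k>0$. The vector $v=0$ satisfies (3) as soon as $\varepsilon\ge\max_jf_j(t_{k-1})$. Hence

$$\varepsilon^*(t_{k-1})\le\max_jf_j(t_{k-1}).\tag{7}$$

At this point the summand numbered $i$ vanishes if $i<k$, equals $w_k$ if $i=k$, and is at most $w_iR/(R-1)$ if $i>k$.

We claim that a step with $\varepsilon<w_k$ ends exactly at $t_k$. Put $\sigma=t_k-t_{k-1}$. Every $f_j$ is affine on $[t_{k-1},t_k]$, so every $s_j^+\ge\sigma$. For $j\equiv k$, let $p$ be the slope on that interval. For $s\ge\sigma$ the quotient in (1) is at least

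$$p+w_k/\sigma-(w_k-\varepsilon)/s,$$

with equality at $s=\sigma$. This expression is strictly increasing in $s$, so $s_j^+=\sigma$, as claimed.

For (a), take $w_k=(1-1/R)^k$ for $k\le n$, and $w_k=0$ thereafter. Then (7) gives $\varepsilon^*(t_{k-1})\le w_k$, so every run visits $t_0,t_1,\dots$ in turn. As $R\to\infty$, $F(t_k)/F(t_0)\to1-k/n$ for $k\le n$. Any sufficiently large $R$ will do.

For the other assertions take $w_k=R^{-\lceil k/n\rceil}$. Then $F(t_{k+n})=F(t_k)/R$. A run that visits every $t_k$ in turn therefore needs at least $n\lfloor\log(1/\eta)/\log R\rfloor$ steps. Moreover, (7) gives

$$\varepsilon^*(t_{k-1})\le w_k\,(1-1/R)^{-2}.$$

In (c), the choice $R=2/\kappa$ now forces $\varepsilon<w_k$.

In (b), choose $R=4$, so that every step from $t_{k-1}$ has $\varepsilon<16w_k/9$. No number $1.9\cdot2^i$ lies in $[w_k,16w_k/9)$, so tolerances of this form satisfy $\varepsilon<w_k$. Multiplying all costs by $\bar\varepsilon/1.9$ completes the proof. ∎

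Theorems 2 and 3(a) give the left side of (5). When $d>n/2$, one applies Theorem 2 with $\lfloor n/2\rfloor$ in place of $d$.

## Critical Tolerance Rule

We turn to showing that these examples are nearly the worst. There are only finitely many elementary directions. At a nonoptimal $x$, one of them therefore satisfies $\Lambda(x,z,\varepsilon)<0$ for all $\varepsilon<\varepsilon^*(x)$. We call such a direction *critical*. By continuity it has $\Lambda(x,z,\varepsilon^*(x))=0$.

Given the desired accuracy $\delta>0$, the *critical rule* is as follows. If $\varepsilon^*(x)\le\delta/n$, stop; then $\Delta(x)\le\delta$ by (6). Otherwise take a step in any critical direction, with any tolerance satisfying

$$\varepsilon^*(x)-\frac{\delta}{8n}\le\varepsilon<\varepsilon^*(x).\tag{8}$$

Note that (8) then implies $\varepsilon\ge\frac78\varepsilon^*(x)$.

A critical direction can be found with any routine that decides between (3) and (4). Begin with $\varepsilon=\delta/n$. Whenever the routine returns $z$, raise $\varepsilon$ to the least zero of $\Lambda(x,z,\cdot)$ and call it again. No direction is returned twice, and the last one is critical.

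Let us check that the step is finite. Let $v$ be a certificate at tolerance $\varepsilon^*=\varepsilon^*(x)$. Since $v\cdot z=0=\Lambda(x,z,\varepsilon^*)$, a termwise comparison gives

$$v_j=\lambda_j^+(x_j,\varepsilon^*)\ \text{ if }z_j>0,\qquad v_j=\lambda_j^-(x_j,\varepsilon^*)\ \text{ if }z_j<0.\tag{9}$$

If $z_j>0$ and $s_j^+=\infty$, then $\lambda_j^+(x_j,\varepsilon)$ is the limiting slope of $f_j$ at $+\infty$. It cannot grow further with $\varepsilon$, so it equals $v_j$. The case $z_j<0$ is symmetric. Thus $\bar t=\infty$ would give $\Lambda(x,z,\varepsilon)=v\cdot z=0$, contrary to (4).

Fix any $K$ consecutive steps of the rule, numbered $0,\dots,K-1$. Write $h^k=x^{k+1}-x^k$ and $\varepsilon_k=\varepsilon^*(x^k)$, and let $v^k$ be a certificate for $x^k$ at tolerance $\varepsilon_k$. Choose one index $j(k)$ attaining the minimum in (2). We say that it *blocks* step $k$.

Let $g_j$ be the conjugate of $f_j$, and put

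$$\gamma_j(y,w)=f_j(y)+g_j(w)-yw=\sup_{y'}\,[f_j(y)-f_j(y')+w(y'-y)]\ge0.$$

The inequalities in (3) say precisely that $\gamma_j(x_j,v_j)\le\varepsilon$. Define the *charge* of step $k$ to index $j$ by

$$c_j^k=\big[\gamma_j(x_j^k,v_j^k)-\gamma_j(x_j^{k+1},v_j^k)\big]/\varepsilon_k .$$

Because $v^k\cdot h^k=0$, the total charge of the step is

$$\Gamma_k=\sum_jc_j^k=[F(x^k)-F(x^{k+1})]/\varepsilon_k.$$

When a single index $j$ is under discussion, we drop it from the notation.

**LEMMA 1**

*For each index $j$ and step $k$ the following hold.*

*(a) The function $\gamma(\cdot,v^k)$ does not increase as its argument moves from $x^k$ to $x^{k+1}$. In particular $0\le c^k\le1$.*

*(b) If $j$ blocks step $k$, then $c^k\ge7/8$ and $\gamma(x^{k+1},v^k)\le\delta/(8n)$.*

*(c) Suppose $h^k>0$ and $v^k$ is less than the limiting slope of $f$ at $+\infty$. Then the infimum defining $\lambda^+(x^k,\varepsilon_k)$ is attained at some finite $r>0$, and*

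$$v^k\in\partial f(x^k+r),\qquad h^k\le c^kr.$$

*The mirror statement holds when $h^k<0$.*

*(d) If $\varphi=\gamma(x^k,w)$ is finite, then $\gamma(x^{k+1},w)\ge\varphi-c^k\max\{\varepsilon_k,\varphi\}$.*

Proof:

By symmetry we may suppose $h^k>0$, and we omit the superscript $k$. Let $\varepsilon$ be the tolerance used, and put $\lambda=\lambda^+(x,\varepsilon)$ and $s=s^+$. Then $h\le s$, and $\lambda\le v$ by (9).

If $s$ is finite, then $\lambda\in\partial f(x+s)$. Otherwise $\lambda=v$ is the limiting slope. In either case the slopes of $f$ between $x$ and $x+s$ are at most $v$, which proves (a).

For a blocking index, $h=s$ and $f(x+s)-f(x)=\lambda s-\varepsilon$. Hence $\varepsilon_kc=(v-\lambda)s+\varepsilon\ge\varepsilon$, and (b) follows from (8).

In (c), the quotient in (1) is lower semicontinuous, tends to $+\infty$ at 0, and has a limit greater than $v$ at $+\infty$. It therefore attains its infimum $v$ at some $r$. Thus

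$$f(x+r)-f(x)=vr-\varepsilon_k,\qquad v\in\partial f(x+r).\tag{10}$$

The definition of $\lambda$ gives $(v-\lambda)r\ge\varepsilon_k-\varepsilon>0$, so $v>\lambda$ and $s$ is finite. The definition of $v$ gives $(v-\lambda)s\le\varepsilon_k-\varepsilon$. Hence $h\le s\le r$. Convexity and (10) now yield $c\ge h/r$.

For (d), use the identity

$$\gamma(x+h,w)=\varphi-c\,\varepsilon_k-(w-v)h.$$

This settles the case $w\le v$. If $w>v$, the finiteness of $\varphi$ shows that the limiting slope is at least $w$, so (c) applies. By (10), $\varphi\ge\varepsilon_k+(w-v)r$. Therefore $(w-v)h\le c(\varphi-\varepsilon_k)$, and the identity gives (d). ∎

By (a), $v^k$ is still a certificate at tolerance $\varepsilon_k$ after the step. Thus $\varepsilon_{k+1}\le\varepsilon_k$, and we may use

$$u_k=\log(\varepsilon_0/\varepsilon_k),\qquad T=u_{K-1},$$

as a clock. Summation by parts and (6) give

$$\sum_k\Gamma_k\le\frac{\Delta(x^0)}{\varepsilon_0}+\sum_{k=1}^{K-1}\Delta(x^k)\Big(\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\Big)\le n(1+T).\tag{11}$$

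Since $\Gamma_k\ge7/8$, this recovers the usual bound $K\le\frac87n(1+T)$. To do better, we compare a whole stretch of the run with the certificate at its beginning. A *window* is a set $W=\{a,\dots,b-1\}$ of consecutive steps. Its *duration* is $u_{b-1}-u_a$, and we write $\Gamma(W)=\sum_{k\in W}\Gamma_k$.

**LEMMA 2**

*For a window of duration at most $\theta$, put*

$$\varphi_j^k=\gamma_j(x_j^k,v_j^a)/\varepsilon_a,\qquad E_j=\sum_{k\in W}c_j^k-\varphi_j^a+\varphi_j^b .$$

*Then $\varphi_j^a\le1$, and*

$$\min\{1,\varphi_j^{k+1}\}\ge\min\{1,\varphi_j^k\}-c_j^k\quad(k\in W),\tag{12}$$

$$E_j\ge0,\qquad\sum_jE_j\le\theta\,\Gamma(W).\tag{13}$$

*In particular,*

$$\sum_{k\in W}c_j^k\le1+E_j,\qquad \gamma_j(x_j^b,v_j^a)\le\varepsilon_a\,(1+\theta\,\Gamma(W)).\tag{14}$$

Proof:

We have $\varphi_j^a\le1$ because $v^a$ is a certificate. Lemma 1(d) and $\varepsilon_k\le\varepsilon_a$ give

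$$\varphi_j^{k+1}\ge\varphi_j^k-c_j^k\max\{1,\varphi_j^k\}.$$

Since $0\le c_j^k\le1$, this implies (12). Summing (12) over $W$ gives $E_j\ge0$.

By orthogonality, $\sum_j(\varphi_j^a-\varphi_j^b)=[F(x^a)-F(x^b)]/\varepsilon_a$. Hence

$$\sum_jE_j=\sum_{k\in W}\Gamma_k\,(1-\varepsilon_k/\varepsilon_a)\le\theta\,\Gamma(W).$$

Both inequalities in (14) now follow from the definition of $E_j$. ∎

## Linear and Quadratic Costs

By (13), only a limited number of steps in a short window can be blocked by indices with large $E_j$. The dimension of $\mathcal C$ will limit the others.

**THEOREM 4**

*Suppose that each $f_j$ is linear or convex quadratic on a closed interval $C_j$, and that $\dim\mathcal C\le d$, where $1\le d\le n$. From any nonoptimal feasible $x^0$, the critical rule with $\delta=\eta\Delta(x^0)$, $0<\eta<1$, stops after at most*

$$14\sqrt{nd}\,\big(1+\log(n/\eta)\big)$$

*steps.*

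Proof:

Let $\theta=\sqrt{d/n}\le1$. Divide the steps into windows according to the value of $\lfloor u_k/\theta\rfloor$, and consider one window $W=\{a,\dots,b-1\}$. Call $j$ *quiet* if $E_j<1/8$. By Lemma 1(b) and (14), an index that is not quiet blocks at most $\frac87(1+E_j)\le11E_j$ steps of $W$.

Suppose a quiet index $j$ blocks step $l\in W$, say with $h^l=\sigma>0$. Its other charges in $W$ total less than $1/4$. We claim that

$$\sum_{k\in W}|h^k|\le3\sigma.\tag{15}$$

Let $q\ge0$ be the second derivative of $f$. The extrema in (1) occur at the smaller of the distance $\sqrt{2\varepsilon/q}$ and the distance to the relevant end of $C$.

Suppose first that $x^{l+1}$ is not the right end of $C$. Then $q>0$. Put $\varrho=\sqrt{2\varepsilon_a/q}$. The tolerance at step $l$ is at least $7\varepsilon_a/(8e)$, so $\sigma\ge\varrho/2$. Lemma 1(c) gives $|h^k|\le c^k\varrho$ for all $k\in W$. The sum in (15) is thus at most $9\varrho/8\le3\sigma$.

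Suppose next that $x^{l+1}$ is the right end of $C$, and put $y_k=x^{l+1}-x^k\ge0$. By Lemma 1(c), a move to the right has length at most $c^ky_k$. Hence $y_{k+1}\ge(1-c^k)y_k$ for every $k\in W$. It follows that

$$y_k\le\tfrac43\sigma\quad(a\le k\le l),\qquad y_k\le\tfrac43y_b\quad(l<k\le b).$$

By (12), both $\varphi^b$ and $\min\{1,\varphi^{l+1}\}$ are at most

$$\varphi^b+\sum_{k\in W,\,k\ne l}c^k=E+\varphi^a-c^l<\varphi^a\le1.$$

The convex function $\gamma(\cdot,v^a)$ is therefore larger at $x^a$ than at either $x^b$ or $x^{l+1}$. So $x^a\notin[x^b,x^{l+1}]$, which means that $x^a<x^b$. Thus $y_b<y_a$, and every $y_k$ is less than $2\sigma$. The moves to the right total at most $\sigma+\frac14\cdot2\sigma$. The moves to the left total less, since $x^a<x^b$. This proves (15).

Let $S$ be the set of steps of $W$ blocked by quiet indices, and form the matrix

$$M_{lk}=h^k_{j(l)}\big/h^l_{j(l)}\qquad(l,k\in S).$$

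Its rank is at most $d$, because all the vectors $h^k$ lie in $\mathcal C$. By (15) its eigenvalues have modulus at most 3. Its diagonal entries are 1, so $|S|=\operatorname{trace}M\le3d$.

Summing over the windows and using (11) and (13), we obtain

$$K\le3d\,(1+T/\theta)+11\,\theta n(1+T)\le14\sqrt{nd}\,(1+T).$$

Finally $\varepsilon_0\le\Delta(x^0)$ and $\varepsilon_{K-1}>\delta/n$, so $T\le\log(n/\eta)$. ∎

## General Convex Costs

Estimate (15) fails in general. In Theorem 3(a), a coordinate blocks a short step at a breakpoint and afterwards travels much farther without charge. We shall control such behavior by looking back through the history of the blocking index.

**LEMMA 3**

*Suppose $j$ blocks step $l$, and that $l'$ is the latest earlier step blocked by $j$. Put $\sigma=|h^l|$. There exist a step $a=a(l)$ with $l'\le a<l$ and a number $\bar y$ such that*

$$\sum_{a\le i<l}c^i\ge\tfrac14,\tag{16}$$

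$$\sum_{k\le i<l}|h^i|\le5\sigma\,\varepsilon_k/\varepsilon_l\qquad\text{for }a<k<l,\tag{17}$$

$$|y-\bar y|\le\frac{5\sigma}{\varepsilon_l}\,\max_{a\le i\le l}\gamma(y,v^i)\qquad\text{for }y\in C.\tag{18}$$

Proof:

Suppose $h^l>0$. Let $\varepsilon$ be the tolerance used at step $l$, and put $J=\varepsilon/\sigma$. Then $4/J\le5\sigma/\varepsilon_l$.

Subtracting a linear function from $f$, and its slope from every $v^i$, changes none of the quantities in the lemma. We may thus assume $f(x^l)=f(x^{l+1})$. Then the right derivative of $f$ is nonpositive at all points of $C$ up to and including $x^l$. Also

$$J=\lambda^+(x^l,\varepsilon)\in\partial f(x^{l+1}),\qquad v^l\ge J.$$

Consequently $f(y)-Jy/2$ has a global minimizer $\bar y\in[x^l,x^{l+1}]$. Call a step $i$ *low* if $v^i\le J/4$.

Suppose that none of the steps $k,\dots,l-1$ is low. By Lemma 1(a), a move to the left that ends at or below $x^l$ has $v^i\le0$. Backward induction therefore shows that $x^k\le x^{k+1}\le\dots\le x^l$. Moreover, for $y\le x^l$,

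$$\gamma(y,v^k)\ge f(y)-f(x^{l+1})+v^k(x^{l+1}-y)\ge\tfrac J4(x^{l+1}-y).\tag{19}$$

Taking $y=x^k$, we obtain

$$\sum_{k\le i<l}|h^i|\le4\varepsilon_k/J.\tag{20}$$

This situation cannot occur for $k=l'$. If it did, (19) would give

$$\gamma(x^{l'+1},v^{l'})\ge J\sigma/4\ge7\varepsilon_l/32>\delta/(8n),$$

contrary to Lemma 1(b).

The steps $l',\dots,l-1$ thus include a low one, and their total charge is at least $7/8$. Let $a$ be the largest number such that $a,\dots,l-1$ include a low step and have total charge at least $1/4$. Then $l'\le a<l$, and (16) holds.

For (18), observe that $\gamma(y,w)\ge(J/2-w)(y-\bar y)$. Take for $w$ a low $v^i$ when $y\ge\bar y$, and $v^l$ when $y\le\bar y$.

To prove (17) it suffices to establish (20) for $a<k<l$. By the choice of $a$, the only case left is that in which the steps $k,\dots,l-1$ have total charge less than $1/4$. Put $L=2\varepsilon_k/J\ge2\sigma$ and $D_i=|x^i-\bar y|$. Let $\ell_i$ be the length of the part of move $i$ during which the distance to $\bar y$ decreases. We claim that

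$$\ell_i\le c^i(D_i+L)\qquad(k\le i<l).\tag{21}$$

Suppose $x^i<\bar y$ and $h^i>0$. If $v^i\ge J$, then $\gamma(\cdot,v^i)$ falls at a rate of at least $J/2$ up to $\bar y$. Lemma 1(a) then gives $\varepsilon_ic^i\ge J\ell_i/2$, so $\ell_i\le c^iL$. If $v^i<J$, Lemma 1(c) applies. Monotonicity of $\partial f$ gives $x^i+r\le x^{l+1}$, so $\ell_i\le c^ir\le c^i(D_i+\sigma)$.

For $x^i>\bar y$ and $h^i<0$ the argument is the same, with the cases $v^i\le0$ and $v^i>0$, and with $x^l$ in place of $x^{l+1}$. In all other cases $\ell_i=0$. This proves (21).

Let $I=\sum_{k\le i<l}\ell_i$. Since $D_i\le D_{i+1}+\ell_i$ and $D_l\le\sigma$, each $D_i$ is at most $\sigma+I$. By (21), $I\le(\sigma+I+L)/4$, whence $I\le L/2$. Finally $|h^i|=D_{i+1}-D_i+2\ell_i$, so

$$\sum_{k\le i<l}|h^i|\le\sigma+2I\le3L/2\le4\varepsilon_k/J.\qquad∎$$

Inequality (17) controls only the moves that precede the blocked step, so the trace argument must be replaced. We use a standard determinant argument (see, for instance, [11]).

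**LEMMA 4**

*Let $M$ be a real $N\times N$ matrix of rank at most $d$ with unit diagonal. Suppose that all $|M_{lk}|\le\rho$, and that $\sum_{k<l}|M_{lk}|\le10$ for each $l$. Then $N=O(d\log(2d\rho))$, with an absolute constant.*

Proof:

Let $m_k$ be the $k$th column, and let $H_l$ be the identity matrix plus $\sum_{k<l}m_km_k^T$. By the Cauchy–Schwarz inequality,

$$m_l^TH_l^{-1}m_l\ge M_{ll}^2/(H_l)_{ll}\ge1/101.$$

Hence $\det H_{l+1}\ge\frac{102}{101}\det H_l$. On the other hand, $MM^T$ has at most $d$ nonzero eigenvalues, each at most $N^2\rho^2$. Therefore

$$(102/101)^N\le\det H_{N+1}\le(1+N^2\rho^2)^d.$$

With $\nu=N/d$, this gives $\nu/102\le2\log\nu+2\log(2d\rho)$, and the conclusion follows. ∎

**THEOREM 5**

*Let (P) have finite infimum and $\dim\mathcal C\le d$, where $1\le d\le n$. From any nonoptimal feasible $x^0$, the critical rule with $\delta=\eta\Delta(x^0)$, $0<\eta\le1/2$, stops after*

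$$O\big(n+\sqrt{nd\log2d}\,\log(1/\eta)\big)$$

*steps, with an absolute constant.*

Proof:

Put $\theta_0=\sqrt{(d\log2d)/n}$. We shall show that any $K$ consecutive steps satisfy

$$K\le n+O\big(n\theta_0(1+T)\big).\tag{22}$$

This suffices. Each of the first $2n$ steps decreases $F$ by at least $\frac78\varepsilon_{2n}$, so $\varepsilon_{2n}\le\Delta(x^0)/n$. We may therefore apply (22) to the later steps with $T\le\log(1/\eta)$.

If $\theta_0\ge1$, (22) follows from (11), so assume $\theta_0<1$. At most $n$ steps are the first to be blocked by their index. To every other step $l$ assign the *age* $\alpha_l=u_l-u_{a(l)}$, with $a(l)$ as in Lemma 3. We count these steps in three groups.

*Ages above $1/\theta_0$.* For a fixed blocking index the intervals $[a(l),l)$ are disjoint. The sum of all ages is thus at most $nT$, and this group has at most $n\theta_0T$ members.

*Ages at most $\theta_0$.* Consider the windows

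$$W_m=\{k\mid m\theta_0\le u_k<(m+2)\theta_0\},\qquad m\ge0.$$

Assign each step $l$ of this group to a window containing both $a(l)$ and $l$. If $j$ blocks $r\ge1$ of the steps assigned to $W_m$, its charge in $W_m$ is at least $\frac14+\frac78r$, by (16) and Lemma 1(b). Then (14) gives $E_j\ge r/8$. By (13), at most $16\theta_0\Gamma(W_m)$ steps are assigned to $W_m$. No step lies in more than two windows, so by (11) the group has at most $32\theta_0n(1+T)$ members.

*The remaining ages.* Each of these lies in an interval $(\theta,2\theta]$, where $\theta=2^p\theta_0<1/\theta_0$ for an integer $p\ge0$. Fix $p$. For an integer $m$, let $S$ be the set of steps with

$$\theta<\alpha_l\le2\theta,\qquad m\theta\le u_l<(m+1)\theta.$$

This set is empty unless $1\le m\le T/\theta$. The window

$$W=\{k\mid(m-2)\theta\le u_k<(m+1)\theta\}$$

contains $S$ and every $a(l)$ with $l\in S$. Put $Q_m=3\theta\,\Gamma(W)$, and define

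$$M_{lk}=\frac{h^k_{j(l)}}{h^l_{j(l)}}\Big(\frac{\varepsilon_l}{\varepsilon_k}\Big)^2\qquad(l,k\in S).$$

This matrix has unit diagonal and rank at most $d$. We verify the other hypotheses of Lemma 4 for a row $l$, writing $j=j(l)$ and $\sigma=|h_j^l|$.

If $k\in S$ and $k<l$, then $u_l-u_k<\theta<\alpha_l$, so $k>a(l)$. Put $\tau_k=\sum_{k\le i<l}|h_j^i|/\sigma$. By (17), $\varepsilon_l/\varepsilon_k\le\min\{1,5/\tau_k\}$. Since $|h_j^k|/\sigma=\tau_k-\tau_{k+1}$, it follows that

$$\sum_{k<l}|M_{lk}|\le\int_0^\infty\min\{1,25/\tau^2\}\,d\tau=10.$$

If $k\in S$ and $k>l$, let $y$ be either $x_j^k$ or $x_j^{k+1}$. For $a(l)\le i\le l$, apply (14) to the part of $W$ that begins at step $i$ and leads to $y$. This gives

$$\gamma_j(y,v_j^i)\le\varepsilon_i(1+Q_m)\le e^{2\theta}\varepsilon_l(1+Q_m).$$

By (18), $|h_j^k|\le10\sigma e^{2\theta}(1+Q_m)$. Also $\varepsilon_l/\varepsilon_k\le e^\theta$. Lemma 4 therefore applies with $\rho=10e^{4\theta}(1+Q_m)$, and

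$$|S|=O\big(d\,[\log2d+\theta+\log(1+Q_m)]\big).\tag{23}$$

We now sum over $m$. No step lies in more than three of the windows $W$, so $\sum_mQ_m\le9\theta n(1+T)$ by (11). Concavity gives

$$\log(1+Q_m)\le\log(1+\theta^2n)+\frac{Q_m}{\theta^2n}.$$

Here $\theta^2n=4^pd\log2d$, so $\log(1+\theta^2n)=O(p+\log2d)$. By (23), the number of steps with age in $(\theta,2\theta]$ is thus

$$O\Big(d\,(1+T)\Big[1+\frac{p+\log2d}{2^p\theta_0}\Big]\Big).$$

The number of values of $p$ is $O(1+\log(1/\theta_0))$, which is $O(1/\theta_0)$. Summing over them gives

$$O\big((1+T)\,d\log(2d)/\theta_0\big)=O\big(n\theta_0(1+T)\big).$$

This proves (22), and with it the right side of (5). ∎

## Application to Minimum Ratio Canceling and to the Dual Problem

When $f_j(y)=p_jy$ on an interval with endpoints $\beta_j^-\le\beta_j^+$, possibly infinite, one has

$$\Lambda(x,z,\varepsilon)=p\cdot z+\varepsilon\Big[\sum_{z_j>0}\frac{z_j}{\beta_j^+-x_j}+\sum_{z_j<0}\frac{|z_j|}{x_j-\beta_j^-}\Big].$$

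The critical directions are the improving elementary vectors that minimize the ratio of $p\cdot z$ to the bracket. The step (2) is the longest feasible one, whatever the tolerance. This is exactly the method of [4], [5].

Now consider a linear program with $d$ variables, $n\ge d$ inequalities and a finite optimum. Expressed in its slack variables, and after a translation, it has the form (P) with $\dim\mathcal C\le d$. By Theorem 4, *unmodified minimum ratio canceling reduces its gap to the fraction $\eta$ within $14\sqrt{nd}\,(1+\log(n/\eta))$ steps, however ties are broken.*

Finally, [1] applies the automatic step size to the dual problem of maximizing $-\sum_jg_j(v_j)$ over $\mathcal D$. There the relevant dimension is the number $m$ of independent equations defining $\mathcal C$. Suppose that $m\ge1$ and that both problems are feasible, and let $\eta\le1/2$ be the ratio of $\delta$ to the initial dual gap. By Theorem 5, the critical rule stops after

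$$O\big(n+\sqrt{nm\log2m}\,\log(1/\eta)\big)$$

steps. At its final point $v$, a certificate at tolerance $\delta/n$ is a vector $x\in\mathcal C$ with $\sum_j\gamma_j(x_j,v_j)\le\delta$. This $x$ is $\delta$-optimal for (P). In a network problem $n$ is the number of arcs and $m$ is less than the number of nodes, so the gain is largest on dense graphs.

Every monotropic problem is, up to sign, the dual of another, so the lower bounds hold for the dual method too. With a bounded number of equations, its best possible worst-case step count is therefore of the exact order $n+\sqrt n\log(1/\eta)$.
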